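# One Layer at a Time: Small Transformers Can Replace Length but Not Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer with a long input can be evaluated by many calls to transformers with short inputs, but the known simulation passes through its $L$ layers one after another. Can enough small transformers, each deep enough, skip layers?

We prove that over the real numbers they cannot. For almost every choice of weights in the standard architectures, evaluating an $L$-layer transformer on $N$ tokens takes $L$ rounds of calls. The bound is unconditional. It holds when the calls are unlimited in number, depth and width, each call reads almost $N$ numbers, and all arithmetic between calls is free. It holds on almost every input, and in the worst case it holds even for deciding which of two tokens has the larger logit. As a consequence, circuits of any size with arithmetic, $\exp$ and $\log$ gates need depth $(1-o(1))L\log_2 N$ to evaluate such a transformer, which is optimal. The proofs use Ax's theorem on exponentials to turn any program for a transformer into a program for its perturbations.

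## 1 Introduction

Evaluating a transformer [VSP+17] has two costs. The work grows quadratically with the input length $N$, and the $L$ layers are passed through in order. The first cost is well studied [AS23, SXYY26], and it can be spread over many devices. The second remains when devices are plentiful, and it sets the latency of every generated token.

Yu and Alman [YA25] showed how to spread the first cost. They simulate any transformer with $O((N/M)^2)$ calls per attention head to a small transformer of input length $M$, in $O(L)$ rounds. Their small transformers may be deep, but this depth never reduces the number of rounds. They remark that it seems difficult to use consecutive layers of a small transformer for consecutive layers of the large one, and they use those layers as independent heads instead. This leaves the following question:

> *Given as many small transformers as we like, each as deep as we like, can we get through a large transformer faster than one layer at a time?*

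We show that over the reals the answer is no. The lower bound does not depend on specially built weights. It applies to every transformer that satisfies three nondegeneracy conditions, and almost all transformers do.

The usual arguments for depth lower bounds count degree, oscillations or nested exponentials. They do not apply here, because a single deep call can produce any amount of each. The answer also depends on the form of attention. If we remove the MLPs and the softmax denominator, so that a layer computes $x_i'=\sum_j e^{s_{ij}}v_j$, then the exponential of a score in the next layer is
$$
\exp(x_i'Ax_k'^{\top})=\prod_{j,l}\exp\big(e^{s_{ij}}e^{s_{kl}}\,v_jAv_l^{\top}\big).
$$
Each factor depends on four tokens, so two layers fit into one round. We must rule out every such rearrangement for softmax attention.

### 1.1 Computational Model for Simulating Deep Transformers

We work with real numbers, the setting in which the simulation of [YA25] is exact. An algorithm may use two kinds of operations.

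1. **Processing.** It may apply arithmetic, square roots and comparisons to anything in memory, with arbitrary real constants. This is free.
2. **Calls.** A call reads at most $S$ numbers from memory and runs any finite computation built from the operations above, $\exp$ and $\log$. All its intermediate results are written to memory.

A *round* is a set of calls whose inputs are all in memory when the round starts. We count only rounds.

A small transformer that reads $M$ tokens of dimension $d'$ is a call with $S=Md'$, whatever its depth, hidden width and number of heads. Weights count toward $S$ only if they depend on the input. Recurrent networks and state space models built from the same operations are also calls.

### 1.2 Main Results

Throughout, $m$ is the dimension of one attention head. Nondegeneracy is defined in Section 2.3. It holds for almost all weights and almost all inputs in the standard architectures, with or without causal masking, rotary encodings and RMS normalization, and with ReLU, SwiGLU or the $\tanh$ form of GELU (Proposition 2.4).

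**Every layer costs a round.**

**Theorem 1.1** (Theorem 3.5). *Let $\mathcal T$ be a transformer with $L$ layers and input length $N$, and let $1\le S\le N-2m-3$. Any algorithm that computes one coordinate of the last output token uses at least $L$ rounds on almost every input at which $\mathcal T$ is nondegenerate.*

This is tight. With ReLU, $L$ rounds suffice. In general, $L+1$ rounds of calls on two tokens suffice. The range of $S$ is also nearly the best possible. Consider $L$ copies of the causal layer on scalar tokens
$$
x_i'=\frac{\sum_{j\le i}x_je^{x_ix_j}}{\sum_{j\le i}e^{x_ix_j}}. \tag{1}
$$
A call that reads $N$ numbers evaluates this transformer in one round. Calls that read $N-5$ numbers need $L$ rounds.

**Predicting the next token is as hard as computing the output.** The difference of two logits has the form $F(X)-b$, where $F$ is a linear function of the last output token and $b$ is a difference of biases. Greedy decoding needs only its sign.

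**Theorem 1.2** (Informal version of Theorem 4.4). *In the same range of $S$, for almost every $b$ in the range of $F$, an algorithm that always answers within $L-1$ rounds gets the sign of $F(X)-b$ wrong on a nonempty open set of inputs.*

Hence, on real inputs, approximating $F(X)-b$ with any relative error $\varepsilon<1$ also takes $L$ rounds.

**The parallel time of a transformer.** If arithmetic is no longer free, each layer must also sum over $N$ tokens. These costs cannot be overlapped.

**Theorem 1.3** (Informal version of Theorem 5.1). *Suppose all computation takes place inside calls, and let $L\ge2$ and $3d\le S\le N-2m-3$, where $d$ is the embedding dimension. Then evaluating a nondegenerate transformer takes $\Theta(L\log_S N)$ rounds. For layers of fixed size and circuits of fan-in two, the optimal depth is $(1+o(1))L\log_2N$ as $L,N\to\infty$.*

**Scope.** These are theorems about real computation. They give no lower bound for $O(\log N)$-bit arithmetic or for a fixed additive error. A Boolean lower bound of $\omega(\log_S N)$ rounds for a problem in $\mathsf P$ would separate $\mathsf{NC}^1$ from $\mathsf P$ [RVW18]. We also leave open whether Theorem 1.1 holds when calls compute arbitrary smooth functions.

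### 1.3 Related Work

**The cost of evaluating transformers.** Saha, Xu, Ye and Yu [SXYY26] prove lower bounds on the work for many layers and heads. Lin and Myrisiotis [LM26] extend their circuit bound to branching algorithms by fixing one execution on an open set, a standard reduction that we also use. These results concern work and constructed transformers, and do not address rounds. The proof in [SXYY26] differentiates with respect to biases added to the attention scores, which it supplies as extra inputs using embedding dimension $\Theta(N)$. We also perturb the scores, but obtain the perturbation from the algorithm itself, in any dimension.

**Depth and parallel computation.** Sanford, Hsu and Telgarsky [SHT24] relate transformers to massively parallel computation and derive conditional logarithmic depth bounds. Chen, Peng and Wu [CPW24] prove unconditional finite-precision bounds against decoder-only transformers of dimension $N^{2^{-4L}}$, using the one-way flow of information in a decoder. For general parallel algorithms, Roughgarden, Vassilvitskii and Wang [RVW18] prove that $\Omega(\log_S N)$ rounds can be necessary, and Chung, Ho and Sun [CHS20] prove much larger bounds relative to a random oracle. Lower bounds in algebraic models of parallelism go back to Kung [Kun76] and Mulmuley [Mul99]. To our knowledge, no unconditional bound growing with $L$ was known for simulation by calls of unlimited depth.

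**Tools.** Our perturbation lemma is a consequence of Ax's proof of the functional Schanuel conjecture [Ax71]. It is closely related to Risch's structure theorem [Ris79] and to Kirby's use of derivations [Kir10]. Counting Taylor coefficients to rule out representations by functions of few variables is an idea of Hilbert [Hil02]; see [FKF20] for its use on neural networks.

## 2 Preliminaries

### 2.1 Transformers

Let $m=d/H$, where $H$ is the number of heads. Let $\mathcal N(i)=[N]$ without masking, and $\mathcal N(i)=[i]$ with causal masking.

**Definition 2.1** (Transformer). A *layer* maps row vectors $x_1,\dots,x_N\in\mathbb R^d$ to $x_1',\dots,x_N'$ by
$$
s^h_{ij}=x_iA^h_{ij}x_j^{\top},\qquad
o_i^h=\frac{\sum_{j\in\mathcal N(i)}e^{s^h_{ij}}\,x_jW^V_h}{\sum_{j\in\mathcal N(i)}e^{s^h_{ij}}},
$$
$$
y_i=\rho(x_i)+(o_i^1,\dots,o_i^H)W^O,\qquad x_i'=\psi(y_i).
$$
Here $A^h_{ij},W^O\in\mathbb R^{d\times d}$ and $W_h^V\in\mathbb R^{d\times m}$. The map $\rho$ is the residual connection and $\psi$ is the layer MLP. We call the $s^h_{ij}$ *scores*. A *transformer* $\mathcal T$ is a composition of $L$ layers with the same mask.

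The layers of [YA25] are of this form with $\rho=0$ and $W^O=I$. We take the input MLP to be the identity.

### 2.2 Programs and algorithms

**Definition 2.2** (Program). A *program* $\Pi$ on an open ball $U\subseteq\mathbb R^{Nd}$ is a finite list of real analytic functions on $U$, called its *values*. The list starts with the coordinates and grows by steps of three kinds.

1. An *algebraic step* appends $q$ functions that satisfy $q$ real polynomial equations in themselves and earlier values. The Jacobian with respect to the new values must be invertible throughout $U$.
2. An *exp step* appends $g=e^z$ for an earlier value $z$.
3. A *log step* appends $z=\log g$ for an earlier positive value $g$.

In the last two cases the defining equation is $g=e^z$, and $z$ is called an *exponent*. We write $V(\Pi)$ for the $\mathbb Q$-span of the exponents and the real constants.

Algebraic steps include arithmetic and square roots of positive values. A *call* is a block of steps that uses at most $S$ values from outside the block. An *$R$-round program* consists of $R$ rounds of calls, with algebraic steps before, between and after them. No call uses a value created by another call of the same round.

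A *branch* is a program together with finitely many sign conditions on its values and an output, which is a value or a yes/no answer. It is *available* at $X\in U$ if the conditions hold at $X$. An *algorithm* is a countable set of branches, and on each input it follows an available one. This covers Section 1.1: an execution is determined by finitely many comparison outcomes, and the open set on which its operations are defined is a countable union of balls.

### 2.3 Nondegenerate transformers

**Definition 2.3.** $\mathcal T$ is *nondegenerate* at $X$ if the following hold.

- **(N1)** In every layer, $W^V=(W^V_1,\dots,W^V_H)$ and $W^O$ are invertible.
- **(N2)** In every layer and for all $i>j$, the matrices $A^h_{ij}$ for $h\in[H]$, together with the matrices $(A^h_{ji})^\top$ if there is no mask, are linearly independent over $\mathbb Q$.
- **(N3)** Near each point where they are evaluated, $\rho$ is computed by algebraic steps and $\psi$ by algebraic and exp steps. The Jacobian of $\mathcal T$ at $X$ is invertible.

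In a *standard architecture*, $d\ge2$ and $A^h_{ij}=W^Q_h\Gamma^{i-j}(W^K_h)^\top$ for a fixed orthogonal matrix $\Gamma$, the rotary encoding. Moreover,
$$
\rho=\nu^{-1},\qquad \psi(y)=\nu\big(y+\mathrm{MLP}(\nu(y))\big).
$$
Here $\nu$ is the identity or $\nu(r)=r/\sqrt{\delta+\|r\|^2/d}$ with $\delta>0$. The MLP has one hidden layer with ReLU, SwiGLU or $\tanh$-GELU units. This is the usual pre-normalized residual block, written in terms of the normalized tokens $x=\nu(r)$.

**Proposition 2.4.** *For almost all weights, a standard architecture is nondegenerate at almost every input. The transformer (1) is nondegenerate at almost every input.*

### 2.4 Notation

We write $X^{(\ell)}$ for the output of layer $\ell$, with $X^{(0)}=X$, and $Y^{(\ell)}$ for its matrix of vectors $y_i$. We fix a nonzero $a\in\mathbb R^d$ and put
$$
F(X)=\langle a,\mathcal T(X)[N,:]\rangle .
$$
The *natural program* for $\mathcal T$ follows Definition 2.1, with one exp step per score. A ball of nondegenerate inputs is *good* if the natural program is defined on it and every $X^{(\ell)}$ and $Y^{(\ell)}$ is a system of coordinates on it. By (N3), every nondegenerate input lies in a good ball. On a good ball, $\nabla F\neq0$ and every Jacobian $D\psi(y_i)$ is invertible.

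We assume $1\le S\le N-2m-3$ from now on. Proofs that are sketched or omitted in the main text appear in full in the appendices.

## 3 $L$ rounds are necessary for simulation

The proof has three parts. First, any program can be perturbed without breaking its identities. Second, the perturbations of one row of attention are too varied to be sums of functions of $S$ variables. Third, an induction shows that the scores of layer $r$ cannot be used as exponents before round $r$.

Let $\Pi$ be a program, and let $\chi:V(\Pi)\to\mathbb R^p$ be $\mathbb Q$-linear and zero on constants. For $t\in\mathbb R^p$, the *shift* of $\Pi$ replaces each equation $g=e^z$ by
$$
g=e^{z+\langle t,\chi(z)\rangle},
$$
where $\chi(z)$ refers to the original exponent. By the implicit function theorem, each value becomes an analytic function of $(X,t)$ near $U\times\{0\}$. A value is *unaffected* if it does not depend on $t$. If the inputs of a step are unaffected and $\chi$ vanishes on its exponent (if it has one), then its outputs are unaffected.

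An *expression* is a real polynomial in the values and their partial derivatives in $X$. Its shift is obtained by substituting the shifted values.

**Lemma 3.1** (Identities survive shifts). *If an expression vanishes identically on $U$, then its shift vanishes identically near $U\times\{0\}$.*

*Proof Sketch.* Ax's argument gives a derivation of the field of functions that acts on the values exactly as differentiation in $t$ does. A derivation sends zero to zero, so every Taylor coefficient in $t$ vanishes. ∎

Call row $i$ *long* if $|\mathcal N(i)|\ge S+2m+3$, and *short* otherwise. Row $N$ is long. Short rows occur only under causal masking, where they form a prefix and depend only on one another. A score $s^h_{ij}$ is *marked* if $i$ is long and $j\ne i$. For one layer with input $X$, let $Y(X;t)$ be the matrix of the $y_i$ after a separate bias from $t$ is added to each marked score.

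**Lemma 3.2** (A row of attention does not split). *Consider a layer satisfying (N1) and (N2). Suppose that near some point $(X_1,0)$,*
$$
\Phi(Y(X;t))=z_0(X)+\sum_{c=1}^{K}\varphi_c(u_c(X);t), \tag{2}
$$
*where $K\ge0$, all functions are analytic, and each $u_c$ has $S$ coordinates. Then for every long row $i$, the gradient $\partial\Phi/\partial y_i$ vanishes at $Y(X;0)$ for all $X$ near $X_1$.*

*Proof Sketch.* As $t$ varies, the degree-$D$ Taylor polynomials of the right side span a space of dimension $O(KD^S)$. If $\Phi$ depends on $y_i$, those of the left side span a space of dimension $\Omega(D^{S+1})$. Here we use the softmax denominator, which prevents $\Phi$ from being a polynomial in the unnormalized sums. Letting $D\to\infty$ gives a contradiction for every $K$. ∎

Now fix a program with any number of rounds on a good ball, and let $\Pi$ be its union with the natural program for $\mathcal T$. For $r\ge0$, let $V_r$ be the $\mathbb Q$-span of

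- the real constants and the exponents of all calls in rounds $1,\dots,r$,
- the exponents of layers $1,\dots,r$ of $\mathcal T$, and
- the exponents of $\mathcal T$ in short rows, in all layers.

We will prove the following statement for $1\le r\le L$.

> $P(r)$: No rational combination of the scores of layer $r$ that has a nonzero coefficient on a marked score lies in $V_{r-1}$.

**Lemma 3.3** (Shifting one layer). *If $P(r)$ holds, there is a $\chi$ that sends the marked scores of layer $r$ to distinct standard basis vectors and vanishes on $V_{r-1}$, on the other scores of layer $r$, and on the MLP exponents of layer $r$.*

This shift leaves $X^{(r-1)}$, the exponents in $V_{r-1}$ and everything computed before round $r$ unaffected. It turns $Y^{(r)}$ into $Y(X^{(r-1)};t)$. Every value inside an MLP of layer $r$ remains the same function of its input $y_i$.

**Lemma 3.4.** *$P(r)$ holds for all $1\le r\le L$.*

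*Proof.* Let $Q=\sum n^h_{ij}s^h_{ij}$ be a rational combination of the scores of one layer, viewed as a quadratic form in that layer's input. Suppose a marked score with indices $i,j$ has a nonzero coefficient. The cross term of $Q$ in tokens $i$ and $j$ is $x_iCx_j^\top$, where
$$
C=\sum_h n^h_{ij}A^h_{ij}+\sum_h n^h_{ji}(A^h_{ji})^\top
$$
and masked scores have coefficient zero. By (N2), $C\ne0$. So $Q$ depends on the long token $x_i$. Elements of $V_0$ depend only on short tokens, which proves $P(1)$.

Assume $P(r)$, and suppose such a combination for layer $r+1$ lies in $V_r$. Then
$$
Q(X^{(r)})=z_0+\sum_{i'\text{ long}}\mu_{i'}(y_{i'})+\sum_c\varphi_c .
$$
Here $z_0$ lies in the span of $V_{r-1}$ and the scores of layer $r$. Each $\mu_{i'}$ is a combination of the MLP exponents of row $i'$ in layer $r$. Each $\varphi_c$ is a combination of the exponents of one call $c$ in round $r$. Put
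$$
\Phi(Y)=Q(\psi(y_1),\dots,\psi(y_N))-\sum_{i'\text{ long}}\mu_{i'}(y_{i'}).
$$
Apply Lemma 3.1 with the shift of Lemma 3.3. The function $z_0$ and the inputs $u_c$ of call $c$ are unaffected, and the shifted $\varphi_c$ is an analytic function of $u_c$ and $t$. In the coordinates $X^{(r-1)}$ we obtain an identity of the form (2).

By Lemma 3.2, $\partial\Phi/\partial y_i$ vanishes on an open set, since $Y^{(r)}$ is a system of coordinates. But the mixed Hessian of $\Phi$ in $y_i$ and $y_j$ is $D\psi(y_i)\,C\,D\psi(y_j)^\top\ne0$. This contradiction proves $P(r+1)$. ∎

**Theorem 3.5.** *For any algorithm, the set of nondegenerate inputs $X$ on which it outputs $F(X)$ using fewer than $L$ rounds has measure zero.*

*Proof.* Suppose not. By countability, some branch with fewer than $L$ rounds agrees with $F$ on a set of positive measure inside a good ball contained in its domain. By analyticity they agree on the whole ball.

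Apply Lemma 3.1 with the shift of Lemma 3.3 for $r=L$. The output of the branch is unaffected. So (2) holds with $K=0$ and $\Phi(Y)=\langle a,\psi(y_N)\rangle$. Since $D\psi(y_N)$ is invertible, this contradicts Lemma 3.2. ∎

For the matching upper bound, suppose first that the MLPs use no exponentials. Then round $r$ only has to exponentiate the scores of layer $r$, so $L$ rounds suffice with $S=1$. In general, a call in round $r\geq2$ can read $y_i$ and $y_j$ from layer $r-1$, apply $\psi$ to both, and exponentiate their scores. One more round applies the last MLP, giving $L+1$ rounds with $S=2d$.

## 4 $L$ rounds are necessary for predicting the next token

An algorithm that decides whether $F(X)\ge b$ need not compute $F$. However, one of the values it tests must vanish along the boundary $\{F=b\}$. We show that producing such a value already takes $L$ rounds. A *patch* is an analytically embedded open ball of dimension $Nd-1$.

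**Lemma 4.1** (Shifts along a patch). *Let $\Pi$ be a program on $U$ and $Z\subset U$ a patch. Suppose $\chi$ vanishes on every element of $V(\Pi)$ that is constant on $Z$. Suppose also that some unaffected expression $\gamma$ vanishes on $Z$, while $\nabla\gamma$ does not vanish identically on $Z$. Then for every expression that vanishes on $Z$, its shift vanishes at $(X,t)$ for all $X\in Z$ and all small $t$.*

Write $y(X;t)$ for the vector $y_N$ of the last layer, with biases $t\in\mathbb R^{H(N-1)}$ on the marked scores of row $N$. It is analytic for all real $t$. Let $\nabla y$ be the matrix whose $d$ rows are the gradients of its coordinates with respect to $X$.

**Lemma 4.2.** *Let $X$ be nondegenerate and $\zeta\in\mathbb R^{Nd}$. Suppose the matrix with rows $\zeta$ and $\nabla y(X;t)$ has rank at most $d$ for all $t$ in a linear subspace of codimension at most one. Then $\zeta=0$.*

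*Proof Sketch.* Large biases make all heads attend to one token $j$. In the limit, $\zeta$ involves only tokens $j$ and $N$. Two choices of $j$ force $\zeta=0$. ∎

**Proposition 4.3.** *Let $B$ be a good ball. For almost every $b$, the following holds for every program with fewer than $L$ rounds on a ball inside $B$: a value that vanishes on a patch of $\{F=b\}$ is identically zero.*

*Proof Sketch.* The gradient of such a value is normal to the patch, so it lies in the row space of $\nabla y$. We cut the program off at the first step that produces a nonzero function vanishing on the patch. Lemma 4.1 then applies to a subspace of shifts of codimension at most one, and Lemma 4.2 gives a contradiction. ∎

**Theorem 4.4.** *Let $U$ be an open set of nondegenerate inputs. For almost every $b\in F(U)$ the following holds. If an algorithm answers the question "is $F(X)\ge b$?" on every $X\in U$ using fewer than $L$ rounds, then one of its branches is available and wrong on a nonempty open subset of $U$.*

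*Proof.* Cover $U$ by countably many good balls contained in $U$, and let $b$ satisfy Proposition 4.3 for all of them. An analytic function that vanishes on no patch of $\{F=b\}$ has a zero set of measure zero in that hypersurface. There are countably many branches. So there is an $X\in U$ with $F(X)=b$ such that, in every branch with fewer than $L$ rounds defined at $X$, each value is nonzero at $X$ or identically zero.

The branch followed at $X$ is therefore available on a neighborhood of $X$, and gives the same answer there. Since $\nabla F\ne0$, the function $F-b$ takes both signs in that neighborhood. ∎

In particular, a deterministic algorithm with fewer than $L$ rounds errs on rational inputs at which there is no tie.

## 5 Parallel time without free arithmetic

We now allow only copying, constants and comparisons outside the calls. This includes the model of [YA25] on real inputs. It also includes massively parallel algorithms whose machines hold $S$ real numbers and compute with the operations of Section 1.1, however many machines there are.

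**Theorem 5.1.** *Let $2\le S\le N-2m-3$. In this model, Theorems 3.5 and 4.4 hold with $L$ rounds replaced by*
$$
(L-1)\lfloor\log_S(N-2m-3)\rfloor+1
$$
*rounds. Conversely, $L(\lceil\log_SN\rceil+2)$ rounds suffice if $S\ge3d$. For $S=2$ and layers of fixed size, $L(\log_2N+O(1))$ rounds of single operations suffice.*

*Proof.* Let $k=\lfloor\log_S(N-2m-3)\rfloor$, and divide the $R$ rounds of a branch into groups of $k$. Each value created in a group is computed from at most $S^k\le N-2m-3$ values that precede the group. Make this computation a single call. The resulting program has $\lceil R/k\rceil$ rounds, which is less than $L$ when $R\le(L-1)k$. Theorems 3.5 and 4.4 now apply with $S^k$ in place of $S$.

For the upper bound, each layer uses one round for the terms of all numerators and denominators, $\lceil\log_SN\rceil$ rounds to add them, and one round to compute each $x_i'$. The last calls read $2d+H\le3d$ numbers. When $S=2$, the first and last rounds are replaced by circuits whose depth does not depend on $N$. ∎

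## A Missing Proofs in Section 2

*Proof of Proposition 2.4.* Condition (N1) fails only on the zero set of a nonzero polynomial in the weights.

For (N2), fix $i>j$ and a nonzero rational combination of the matrices. Choose a head that occurs in it, and set the weights of the other heads to zero. Let $W^Q_h$ be supported on its first row and $W^K_h$ on its second row, with both rows generic. Then $A^h_{ij}$ and $(A^h_{ji})^\top$ are nonzero multiples of the matrix units $E_{12}$ and $E_{21}$. So the combination is a nonzero polynomial in the weights. There are countably many combinations, so (N2) holds for almost all weights.

For (N3), view each layer as two maps of the residual stream $r=\nu^{-1}(x)$, one for attention and one for the MLP. Both $\nu$ and $\nu^{-1}$ are diffeomorphisms computed by algebraic steps. Each of the two maps is analytic in the weights and the input jointly, and it is the identity when its output weights and biases are zero. For ReLU, this holds separately for each of the finitely many activation patterns. Hence, for almost all weights, each Jacobian determinant is nonzero almost everywhere, and the ReLU kinks form a null set. A map that is a local diffeomorphism outside a closed null set pulls null sets back to null sets. So (N3) holds for the composition at almost every input.

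For (1), conditions (N1) and (N2) are immediate. The origin is a fixed point of the layer, and the Jacobian there is triangular with diagonal entries $1/i$. So the Jacobian determinant of $\mathcal T$ is a nonzero analytic function. ∎

## B Missing Proofs in Section 3

### B.1 Shifts

Let $\mathbb F$ be the fraction field of the real analytic functions on an open ball. Let $\mathrm d:\mathbb F\to\Omega$ be the universal derivation into the Kähler differentials of $\mathbb F$ over $\mathbb R$. Composing $\mathrm d$ with an $\mathbb F$-linear functional on $\Omega$ gives a derivation of $\mathbb F$. Each partial derivative $\partial$ acts on $\Omega$ by
$$
\partial(u\,\mathrm dv)=(\partial u)\,\mathrm dv+u\,\mathrm d(\partial v).
$$
We use one published fact.

**Fact** ([Ros76, Proposition 4]). *Let $k\subseteq K$ be fields of characteristic zero, and let $\kappa_1,\dots,\kappa_q\in k$ be linearly independent over $\mathbb Q$. If $u_1,\dots,u_q\in K^*$ and $v\in K$ satisfy $\sum_l\kappa_l\,\mathrm du_l/u_l+\mathrm dv=0$ in $\Omega_{K/k}$, then $v$ and all $u_l$ are algebraic over $k$.*

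The next lemma is the core of Ax's argument [Ax71]. We include the derivation for completeness.

**Lemma B.1.** *Let $V$ be the $\mathbb Q$-span of $\mathbb R$ and finitely many analytic functions on the ball. Let $\chi:V\to\mathbb R$ be $\mathbb Q$-linear and zero on $\mathbb R$. There is an $\mathbb R$-linear derivation $\theta$ of $\mathbb F$ with $\theta(e^z)=e^z(\theta z+\chi(z))$ for all $z\in V$.*

*Proof.* Let $z_1,\dots,z_k$ be a basis of $V$ modulo $\mathbb R$, and put $\omega_i=\mathrm d(e^{z_i})/e^{z_i}-\mathrm dz_i$. For each partial derivative,
$$
\partial\omega_i=\mathrm d\big(\partial e^{z_i}/e^{z_i}-\partial z_i\big)=0 .
$$
Suppose the $\omega_i$ are linearly dependent over $\mathbb F$. Take a shortest relation $\sum c_i\omega_i=0$, with one coefficient equal to $1$. Applying $\partial$ gives a shorter relation, so all $\partial c_i$ vanish and the $c_i$ are real constants.

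Write $c_i=\sum_l n_{il}\kappa_l$ with integers $n_{il}$ and $\mathbb Q$-independent reals $\kappa_l$. The Fact, applied to $u_l=\exp(\sum_in_{il}z_i)$ and $v=-\sum_i c_iz_i$, shows that every $u_l$ is constant. This contradicts the choice of the $z_i$.

So some linear functional sends each $\omega_i$ to $\chi(z_i)$. Let $\theta$ be the corresponding derivation. The map $z\mapsto\theta(e^z)/e^z-\theta z$ is $\mathbb Q$-linear and zero on $\mathbb R$, so it equals $\chi$ on $V$. ∎

*Proof of Lemma 3.1.* Let $f$ be the vector of values other than the coordinates. Apply $\Delta=\partial/\partial X_k$ or $\Delta=\partial/\partial t_l$ to the shifted equations. A polynomial equation $P=0$ and an exponential equation give, respectively,
$$
P_X\cdot\Delta X+P_f\cdot\Delta f=0,\qquad \Delta g-g\,\Delta z=c\,g. \tag{3}
$$
Here $c=0$ for $\partial/\partial X_k$, and $c=\chi_l(z)$ for $\partial/\partial t_l$. This is a square linear system for $\Delta f$. Its matrix $J(X,f)$ has polynomial entries and is block triangular with invertible diagonal blocks.

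Let $\mathcal A=\mathbb R[X,f,1/\det J]$, with $X$ and $f$ regarded as indeterminates. For $G\in\mathcal A$, write $G(X;t)$ for its evaluation at the shifted values. By Cramer's rule, $\mathcal A$ has derivations that represent $\partial/\partial X_k$ and $\partial/\partial t_l$ on these evaluations. In particular, every expression is represented by an element of $\mathcal A$. Denote the derivation for $t_l$ by $\Theta_l$.

For later use, let $Z$ be either $U$ or a patch in $U$, and assume $\chi$ vanishes on the elements of $V(\Pi)$ that are constant on $Z$. Then $\chi_l$ is well defined on their restrictions to $Z$, and Lemma B.1 gives a derivation $\theta$ of the field of functions on $Z$. Put $\lambda_k=\theta(X_k|_Z)$.

Applying $\theta$ to the unshifted equations on $Z$ gives the system (3) with $\Delta X=\lambda$ and $c=\chi_l(z)$. Its solution is unique. Therefore, for every $G\in\mathcal A$,
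$$
\theta(G|_Z)=\big(\Theta_lG+\lambda\cdot\nabla G\big)\big|_Z, \tag{4}
$$
where all functions are evaluated at $t=0$.

Now take $Z=U$. If $G(X;0)$ vanishes identically, so does its gradient, and (4) shows that $(\Theta_lG)(X;0)$ vanishes identically. By iteration, all $t$-derivatives of $G(X;t)$ vanish at $t=0$. The lemma follows by analyticity. ∎

### B.2 One row of attention

*Proof of Lemma 3.2.* Suppose the conclusion fails for a long row $i$. Since $W^O$ is invertible, there is a head $h$ such that the derivative of $\Phi$ with respect to $o_i^h$ is nonzero on an open set of inputs where (2) holds. Keep only the biases $t_j$ of this head and row. For $j\in\mathcal N(i)$ put
$$
E_j(X)=e^{s^h_{ij}}\,(1,\;x_jW^V_h)\in\mathbb R^{m+1},\qquad E=\sum_jE_j .
$$
Let $\Psi(X,w)$ be the value of $\Phi$ when $o_i^h$ is replaced by $(w_1,\dots,w_m)/w_0$. With $e^{t_j}=1+\epsilon_j$, the left side of (2) is
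$$
\Psi\Big(X,\;E(X)+\sum_{j\ne i}\epsilon_jE_j(X)\Big). \tag{5}
$$

**Step 1: Choosing a base point.** By (N2), a generic $x_i$ has $x_iA^h_{ij}\ne0$ for all $j\ne i$ in $\mathcal N(i)$. The matrix $W^V_h$ has rank $m$. So a nonzero linear combination of the coordinates of $E_j$, as a function of $x_j$, is a nonconstant exponential times a nonzero affine function. It is not constant. Hence the values of $E_j$ span $\mathbb R^{m+1}$, and so do its directional derivatives in $x_j$.

Fix a set $I\subset\mathcal N(i)\setminus\{i\}$ of size $m+1$. We choose a point $X^*$ in the open set above and directions $\xi_j\in\mathbb R^d$ such that:

- the vectors $E_k(X^*)$ for $k\in I$ form a basis;
- any $m+1$ of the vectors $\beta_j$ are linearly independent, where $\beta_j$ (for $j\neq i$) is the derivative of $E_j$ at $X^*$ as $x_j$ moves along $\xi_j$.

This is possible because different indices $j$ use separate variables $(x_j,\xi_j)$. Each of the finitely many determinants involved is therefore a nonzero analytic function of $(X,\xi)$.

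**Step 2: Choosing $S+1$ tokens.** The germ $\Psi^*=\Psi(X^*,\cdot)$ at $E(X^*)$ is nonconstant and homogeneous of degree zero. So it is not a polynomial.

Let $\mathfrak a\subset\mathbb R[\partial_0,\dots,\partial_m]$ be the ideal of constant-coefficient differential operators that annihilate $\Psi^*$. Its radical cannot contain every $\partial_k$, or $\Psi^*$ would be a polynomial. So some prime ideal $\mathfrak p\supseteq\mathfrak a$ contains only a proper subspace of the directional derivatives. At most $m$ of the operators $\partial_{\beta_j}$ lie in that subspace.

Let $\mathcal J$ be the set of $j\in\mathcal N(i)\setminus(I\cup\{i\})$ with $\partial_{\beta_j}\notin\mathfrak p$. Then
$$
|\mathcal J|\ge|\mathcal N(i)|-2m-2\ge S+1 .
$$
Since $\mathfrak p$ is prime,
$$
\prod_{j\in\mathcal J}\partial_{\beta_j}^{\alpha_j}\,\Psi^*\not\equiv0\qquad\text{for every }\alpha\in\mathbb N^{\mathcal J}. \tag{6}
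$$

**Step 3: Counting Taylor coefficients.** Restrict to the slice $x_j=x_j^*+\tau_j\xi_j$ for $j\in\mathcal J$, with all other tokens fixed. Fix a degree $D$, and truncate all functions to degree $D$ in $\tau$.

Let $\mathcal W$ be the span of the truncations of $z_0$ and of the monomials of degree at most $D$ in $u_c-u_c(X^*)$, for each $c$. Then
$$
\dim\mathcal W\le1+K\binom{D+S}{S}.
$$
By (2), the truncation of (5) lies in $\mathcal W$ for all small $\epsilon$. So do the truncations of its derivatives at $\epsilon=0$, which are
$$
\Psi^{(k)}(X,E(X))\,[E_{j_1},\dots,E_{j_k}],
$$
where $\Psi^{(k)}$ is the $k$-th derivative in $w$, a multilinear form.

On the slice, the vectors $E_k$ for $k\in I$ are constant and form a basis. By multilinearity we may therefore also use any constant vector as an argument, and any of the vectors
$$
\widetilde E_j=E_j-E_j(X^*)=\tau_j\beta_j+O(\tau_j^2),\qquad j\in\mathcal J .
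$$

Fix $\alpha$. By (6) and analyticity, there are constant vectors $w^{(1)},\dots,w^{(q)}$ such that the further derivative of the function in (6) along them has a nonzero value $\kappa$ at $E(X^*)$. Use these vectors as arguments, together with $\alpha_j$ copies of each $\widetilde E_j$. The resulting function is
$$
\kappa\tau^\alpha+O(|\tau|^{|\alpha|+1}).
$$
The truncations of these functions for $|\alpha|\le D$ are linearly independent and lie in $\mathcal W$. Hence
$$
\binom{D+S+1}{S+1}\le1+K\binom{D+S}{S},
$$
which is false for large $D$. ∎

### B.3 Shifting one layer

*Proof of Lemma 3.3.* Let $V'$ be the span of $V_{r-1}$ and the scores of layer $r$. By $P(r)$, the required values define $\chi$ consistently on $V'$. The MLP exponents of short rows already lie in $V_{r-1}$. We treat the MLP exponents of long rows of layer $r$ in the order of their exp steps, and show that $\chi$ can be made zero on each.

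Let $z$ be the next one. If $z$ is outside the current domain of $\chi$, set $\chi(z)=0$. Otherwise $z$ differs from some $v\in V'$ by a rational combination of MLP exponents already treated. Then $\chi(z)=\chi(v)$, and
$$
v=\sum_{i\text{ long}}\mu_i(y_i), \tag{7}
$$
where each $\mu_i$ is computed from $y_i$ using only algebraic steps and exp steps already treated.

Extend $\chi$ arbitrarily to $V(\Pi)$ for the moment, and apply Lemma 3.1 to (7). The exponents spanning $V'$ are computed using only steps whose exponents lie in $V_{r-1}$, so $v$ is unaffected. The functions $\mu_i$ do not change, and $Y^{(r)}$ becomes $Y(X^{(r-1)};t)$. So (2) holds with $K=0$ and $\Phi=\sum_i\mu_i(y_i)$.

By Lemma 3.2, the gradient of every $\mu_i$ vanishes. Thus $v$ is constant and $\chi(z)=\chi(v)=0$. After the last MLP exponent, extend $\chi$ arbitrarily to $V(\Pi)$. ∎

## C Missing Proofs in Section 4

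*Proof of Lemma 4.1.* We use (4) for the patch $Z$. Since $\gamma$ is unaffected and vanishes on $Z$, it gives $\lambda\cdot\nabla\gamma=0$ on $Z$.

Let $G\in\mathcal A$ vanish on $Z$. Both $\nabla G$ and $\nabla\gamma$ are normal to $Z$, and $\nabla\gamma$ is not identically zero there. So over the field of functions on $Z$, the vector $\nabla G$ is a multiple of $\nabla\gamma$, and $\lambda\cdot\nabla G=0$. By (4), $\Theta_lG$ vanishes on $Z$. By iteration, all $t$-derivatives of $G(X;t)$ vanish at $t=0$ for $X\in Z$. ∎

*Proof of Lemma 4.2.* Rank does not depend on coordinates, so we use the tokens $x_j$ of $X^{(L-1)}$. For $j<N$, consider the open convex cone
$$
\mathcal C_j=\{t:\ t^h_j>0\text{ and }t^h_j>t^h_k\text{ for all }h\text{ and all }k\ne j\}.
$$
A linear form $\sum n^h_kt^h_k$ that is positive on $\mathcal C_j$ has $n^h_k\le0$ for all $k\ne j$, and $\sum_hn^h_j>0$. It is therefore positive on at most one cone, and likewise negative on at most one. So the given subspace meets at least $N-3\ge2$ of the cones.

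Let $t$ tend to infinity along a ray of the subspace inside $\mathcal C_j$. The attention weights of every head tend to the point mass at $j$, and their gradients tend to zero. So $\nabla y$ tends to the Jacobian of
$$
\rho(x_N)+x_jW^VW^O .
$$
By (N1), its block for $x_j$ is invertible. The rank bound passes to the limit, so $\zeta$ is a combination of the rows of this Jacobian. The same argument for a second index $j'$ shows that the $x_j$-block of $\zeta$ is zero. The combination is therefore trivial, and $\zeta=0$. ∎

*Proof of Proposition 4.3.* Let $\Pi_0$ be the natural program for the first $L-1$ layers, followed by the algebraic steps that compute the scores of row $N$ in layer $L$. Let $\Pi_1$ consist of the steps that exponentiate these scores and compute $y$. Put $W=V(\Pi_0\cup\Pi_1)$. Every element of $W$ is an affine combination of values of $\Pi_0$.

**Step 1: Choosing $b$.** Let $z\in W$ be nonconstant. We claim that the matrix with rows $\nabla z$ and $\nabla y$ has rank $d+1$ almost everywhere on $B$.

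Otherwise its minors of order $d+1$ vanish identically. By $P(L)$, there is a shift of $\Pi_0\cup\Pi_1$ that adds independent biases to the marked scores of row $N$ and leaves $\Pi_0$ unaffected. By Lemma 3.1, the minors formed from $\nabla z$ and $\nabla y(X;t)$ vanish for small $t$, and by analyticity for all $t$. Lemma 4.2 gives $\nabla z=0$, a contradiction.

The quotient $W/\mathbb R$ is countable. So outside one null set, the rank is $d+1$ for all nonconstant $z\in W$. Since $\nabla F\ne0$, Fubini's theorem shows that for almost every $b$ this null set contains no patch of $\{F=b\}$. Fix such a $b$.

If $z$ is constant on a patch of $\{F=b\}$, then $\nabla z$ is parallel to $\nabla F$ there. Since $F$ is a function of $y$, the gradient $\nabla F$ lies in the row space of $\nabla y$. Hence no nonconstant element of $W$ is constant on such a patch.

**Step 2: Shortening the program.** Suppose a program with fewer than $L$ rounds has a nonzero value that vanishes on a patch $Z\subset\{F=b\}$. List its steps after those of $\Pi_0$. Let $\Pi'$ be the shortest prefix containing $\Pi_0$ in which some affine combination $\gamma$ of values vanishes on $Z$ without being identically zero.

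Put $V=V(\Pi'\cup\Pi_1)$, and let $V_Z$ consist of its elements that are constant on $Z$. We claim that
$$
\dim_{\mathbb Q}V_Z/\mathbb R\le1 .
$$
If $\Pi'=\Pi_0$, then $V=W$ and the claim follows from Step 1. Otherwise let $V^-$ be spanned by $W$ and the exponents of all steps of $\Pi'$ except the last. It has codimension at most one in $V$. Its elements are affine combinations of values of a shorter prefix, so $V^-\cap V_Z=\mathbb R$ by minimality. This proves the claim.

**Step 3: Shifting.** The exponents of $\Pi'$ lie in $V_{L-1}$. By $P(L)$, there is a $\chi$ on $V$ that sends the marked scores of row $N$ to the standard basis and vanishes on the constants, the exponents of $\Pi'$ and the scores $s^h_{NN}$. Let $\Lambda$ be the orthogonal complement of $\chi(V_Z)$. It has codimension at most one.

Compose $\chi$ with the orthogonal projection onto $\Lambda$. The new map vanishes on $V_Z$. Its shift leaves $\Pi'$ unaffected, and for $t\in\Lambda$ it turns $y$ into $y(X;t)$.

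Since $\gamma$ is analytic and nonzero, some partial derivative of it does not vanish identically on $Z$. Take one of least order. Replacing $\gamma$ by a derivative of one order less, we may assume that $\gamma$ vanishes on $Z$ and $\nabla\gamma$ does not vanish identically on $Z$. It is still an unaffected expression.

On $Z$, the vector $\nabla\gamma$ is parallel to $\nabla F$. So the minors of order $d+1$ of the matrix with rows $\nabla\gamma$ and $\nabla y$ vanish on $Z$. By Lemma 4.1, they vanish with $\nabla y(X;t)$ in place of $\nabla y$ for all $X\in Z$ and all small $t\in\Lambda$. By analyticity they vanish for all $t\in\Lambda$. Lemma 4.2 now gives $\nabla\gamma=0$ on $Z$, a contradiction. ∎
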